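\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{hyp}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Frelu}{\mathcal{F}^{\rm ReLU}}
\newcommand{\Ffree}{\mathcal{F}^{\rm free}}
\newcommand{\deff}{d_{\rm eff}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\Lip}{{\rm Lip}}
\newcommand{\clip}{{\rm clip}}
\newcommand{\sign}{{\rm sign}}
\newcommand{\op}{{\rm op}}
\newcommand{\eps}{\varepsilon}

\title{Concentration of Lipschitz Two-Layer Networks on Non-Isotropic Data with Applications to the Law of Robustness}
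\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On isotropic data, a two-layer network with $k$ neurons that fits $n$ random labels has Lipschitz constant at least of order $\sqrt{n/k}$, up to logarithms. We ask what replaces the square root when the covariance has arbitrary eigenvalues $\sigma_i^2$. For Gaussian data, we show that an $L$-Lipschitz ReLU interpolant needs $n/d_L$ neurons and that this many suffice, up to logarithmic factors, where $d_L=\sum_i\min(1,L^2\sigma_i^2)$. The lower bound comes from a uniform concentration inequality in which the number of parameters $kd$ is replaced by $kd_L$. It uses only second moments of the data and allows arbitrary weights. There are two consequences: \emph{i)} each effective dimension $\deff(r)$ of Even and Massouli\'e gives its own law of robustness, with optimal exponent $r/2$; \emph{ii)} when $\sigma_i^2=i^{-\alpha}$, the best Lipschitz constant is $(n/k)^{\alpha/2}$, and letting the network choose its activation functions improves this exponent exactly when $\alpha>2$.
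\end{abstract}

\section{Introduction}

A two-layer network of width $k$ on $\R^d$ is a function
\begin{equation}\label{eq:net}
f(x)=c+v^\top x+\sum_{j=1}^k\phi_j(w_j^\top x),\qquad \|w_j\|=1.
\end{equation}
About $n/d$ neurons are enough to fit $n$ points in general position \citep{baum,belm}, but the resulting function may be very steep. \citet{bln} conjectured that, for data drawn from $\cN(0,I_d/d)$ with random labels, every interpolant satisfies
\begin{equation}\label{eq:bln}
\Lip(f)\gtrsim\sqrt{n/k}.
\end{equation}
Up to logarithms, this \emph{law of robustness} was proved by \citet{bs} for polynomially bounded weights, and by \citet{shmalo} for arbitrary weights and piecewise linear activations.

\citet[Appendix F]{em} brought non-isotropic data into this problem. For polynomial activations they stated a bound involving both the ambient dimension and an effective one, and they left open whether non-isotropy makes small Lipschitz constants easier to reach. We ask a more precise question: \emph{which function of the covariance spectrum governs the trade-off between width and Lipschitz constant?}

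\subsection{Theoretical Contributions}

We work with two classes of networks. In both, the only constraint is on the function $f$.

\begin{defn}[Lipschitz Networks]
$\Ffree_{k,L}$ is the set of functions \eqref{eq:net} that are $L$-Lipschitz on $\R^d$, where the $\phi_j$ are arbitrary Lipschitz functions on $\R$. $\Frelu_{k,L}$ is the subset for which $\phi_j(t)=\alpha_j(t-b_j)_+$, with $\alpha_j,b_j\in\R$.
\end{defn}

\begin{defn}[Effective Dimension at Resolution $1/L$]
Let $\Sigma$ be positive semi-definite, with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$. For $L>0$, set
\[
d_L:=\sum_{i=1}^d\min(1,L^2\sigma_i^2).
\]
\end{defn}

Up to a factor $2$, $d_L$ is the number of degrees of freedom of ridge regression with penalty $L^{-2}$ \citep{cdv}. It is controlled by each of the effective dimensions $\deff(r)=\sum_i(\sigma_i/\sigma_1)^{2/r}$ of \citet{em}, because $\min(1,s)\le s^{1/r}$:
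\begin{equation}\label{eq:deff}
d_L\le (L\sigma_1)^{2/r}\deff(r)\qquad\text{for all }r\ge1.
\end{equation}

Our results say that one ReLU neuron in an $L$-Lipschitz network is worth $d_L$ parameters, up to logarithmic factors. \emph{i)} After clipping, the class $\Frelu_{k,L}$ concentrates at rate $\sqrt{k(1+d_L)/n}$ for all data whose second moment is at most $\Sigma$. \emph{ii)} On Gaussian data, this class fits any given labels once $kd_L$ exceeds $n$. \emph{iii)} A free activation adds at most $L\sqrt{\Tr\,\Sigma}$ parameters per neuron, and this gain is attained for power-law spectra.

\medskip\noindent\textbf{Gaussian Smoothing and Random Partitions:} The arguments of \citet{bs} and \citet{shmalo} take a union bound over $kd$ parameters, and pay for it with the isoperimetry of the data. We have no isoperimetry to use. We decompose $f$ along the heat semigroup, and we realize the Gaussian noise at each scale inside a subspace of small dimension. The main obstacle is that the Laplacian of a smoothed network can be $\sqrt k$ times larger than the Frobenius norm of its Hessian. We remove this factor by splitting the neurons into random groups.

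\subsection{Applications to Robust Interpolation}

\paragraph{Optimal Width} For every Gaussian covariance, the smallest width of an $L$-Lipschitz ReLU interpolant is $n/d_L$ up to logarithms, as long as $d_L$ lies between a power of $\ln n$ and $n$. When $\Tr\,\Sigma=1$ we have $d_L\le\min(d,L^2)$, with equality for $\Sigma=I_d/d$. Up to logarithms, non-isotropy therefore never helps a ReLU network.

\paragraph{A Law for Each Effective Dimension} For every $r\ge1$, ReLU interpolants satisfy $\sigma_1\Lip(f)\gtrsim(n/(k\,\deff(r)))^{r/2}$ up to logarithms. The case $r=1$ gives back \eqref{eq:bln}. \citet{em} suspected that $\deff(r)$ for $r>1$ entered their tensor bounds only through the method of proof. In the present problem, every $r$ gives an optimal exponent.

\paragraph{Power-Law Spectra} For $\sigma_i^2=i^{-\alpha}$ with $\alpha>1$, the exponent $1/2$ in \eqref{eq:bln} becomes $\alpha/2$ for ReLU networks and $\min(\alpha/2,1)$ for free activations.

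\paragraph{Organization of the paper} Section \ref{sec:main} states the three main theorems, and Section \ref{sec:smooth} the smoothing estimates behind the first one. Section \ref{sec:law} derives the laws of robustness. Proofs are in the appendix. The letters $c,C$ denote positive universal constants that may change from line to line, and $n\ge3$, $k\ge1$ throughout.

\section{Main Theoretical Results}\label{sec:main}

\subsection{Concentration Bound}

Write $\clip(t)=\max(-1,\min(1,t))$.

\begin{thm}[Non-Isotropic Concentration of Lipschitz Networks]\label{thm:conc}
Let $a_1,\dots,a_n$ be independent random vectors in $\R^d$, possibly deterministic, with $\frac1n\sum_i\E[a_ia_i^\top]\preceq\Sigma$. Let $\xi_1,\dots,\xi_n$ be i.i.d.\ uniform signs, independent of the $a_i$. Consider either of the two cases
\[
\mathcal F=\Frelu_{k,L},\quad \bar d=1+d_L,\qquad\text{or}\qquad \mathcal F=\Ffree_{k,L},\quad \bar d=1+d_L+L\sqrt{\Tr\,\Sigma},
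\]
and define
\[
Z:=\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\xi_i\,\clip(f(a_i)),\qquad \Lambda:=\ln(3+n+L\sigma_1).
\]
Then $\E Z\le C\Lambda^5\sqrt{k\bar d/n}$, and for every $\lambda>0$,
\[
\P\left(Z\ge C\Lambda^5\sqrt{\frac{k\bar d}{n}}+\sqrt{\frac{2\lambda}{n}}\right)\le e^{-\lambda}.
\]
\end{thm}

\begin{remark}
A $\Sigma$-subgaussian vector in the sense of \citet{em} satisfies $\E[aa^\top]\preceq4\Sigma$, so it is covered. For i.i.d.\ data, symmetrization and contraction turn Theorem \ref{thm:conc} into a uniform generalization bound of the same order, for any bounded Lipschitz loss of $\clip(f)$.
\end{remark}

\begin{remark}
Dimension-free bounds are known under norm constraints on the weights \citep{hb,vss}. Such norms can be much larger than $\Lip(f)$, since neurons may cancel. A single neuron with a free activation corresponds to the max-sliced Wasserstein distance, for which \citet{boe} proved a dimension-free rate.
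\end{remark}

\subsection{Interpolation With ReLU Networks}

\begin{thm}[ReLU Interpolation]\label{thm:relu}
Let $a_1,\dots,a_n$ be i.i.d.\ $\cN(0,\Sigma)$, and fix $y\in[-1,1]^n$. Assume that
\[
\min(d_L,n)\ge C\ln^6 n\qquad\text{and}\qquad k\ge C\ln^7(n)\,\frac{n}{\min(d_L,n)}.
\]
With probability at least $1-1/n$, some $f\in\Frelu_{k,L}$ satisfies $f(a_i)=y_i$ for all $i$.
\end{thm}

Fitting data by one step away from a random network is an idea of \citet{daniely}, and \citet{belm} iterate on the residuals. To control the Lipschitz constant we add a coupling: the weights are correlated with the data, yet their own law is exactly Gaussian.

\subsection{Interpolation With Free Activations}

\begin{thm}[Free Interpolation]\label{thm:free}
Let $a_1,\dots,a_n$ be i.i.d.\ $\cN(0,\Sigma)$, and let the $y_i$ be i.i.d.\ uniform signs independent of them. Set $q=\lceil20\ln n\rceil$. Assume that $d\ge q$, $\sigma_q>0$ and $C\ln^2n\le k\le n$. With probability at least $1-1/n$, some $f\in\Ffree_{k,L}$ satisfies $f(a_i)=y_i$ for all $i$, where
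\[
L=C\ln^{5/2}(n)\,\frac{n}{k\,\sigma_q}.
\]
\end{thm}

\section{Results on Gaussian Smoothing of Networks}\label{sec:smooth}

In this section $L=1$, $K=k+1$, and $P_tf(x)=\E f(x+\sqrt t\,\gamma)$ for a standard Gaussian $\gamma$.

\subsection{Decoupling of the Neurons}

Call $g(x)=\phi(w^\top x)$ an \emph{admissible neuron} if $\|w\|=1$, $\phi(0)=0$ and $\phi$ is $2K$-Lipschitz. In the ReLU case we also require that $\phi(t)=\alpha t$ or $\phi(t)=\alpha[(t-b)_+-(-b)_+]$. The ReLU case of the next lemma is the rigidity of kinks observed by \citet{shmalo}.

\begin{lem}[Normal Form]\label{lem:normal}
Every $f$ in $\Frelu_{k,1}$ or $\Ffree_{k,1}$ can be written $f=f(0)+\sum_{j=1}^Kg_j$ with admissible neurons $g_j$.
\end{lem}

\begin{prop}[Decoupling]\label{prop:dec}
For such an $f$, there is a random partition $\pi$ of $\{1,\dots,K\}$ such that, for all $x\in\R^d$ and $t>0$,
\[
\E_\pi\sum_{I\in\pi}\Big(\sum_{j\in I}\Delta P_tg_j(x)\Big)^2\le\frac{C\ln^{7/2}K}{t}.
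\]
\end{prop}

For $f(x)=\sum_{j\le k}(x_j)_+/\sqrt k$, the partition with a single block gives order $k/t$. Our partition uses random hyperplanes, as in \citet{gw}.

\subsection{Gaussian Noise in a Small Subspace}

\begin{lem}[Low-Dimensional Noise]\label{lem:noise}
Let $x_1,\dots,x_N$ lie within distance $\sqrt h$ of a subspace $V$. Let $u>0$, and let $D\ge\max(2,16h/u)$ be an integer. There are dependent random vectors $X_i\sim\cN(x_i,uI_d)$ that, with probability at least $1-3Ne^{-D/32}$, span a subspace of dimension at most $\dim V+D$.
\end{lem}

We use this lemma in the following setting.

\begin{hyp}\label{hyp}
The integer $n$ exceeds a universal constant, $N,d,k\le n$, and $\ln(n+3)\le\Lambda\le h\le n$. The points $x_1,\dots,x_N\in\R^d$ have norm at most $e^{5\Lambda}$, and lie within distance $\sqrt h$ of a subspace of dimension at most $h$. In the free case, they also have norm at most $h$.
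\end{hyp}

\begin{prop}[Random Dictionary]\label{prop:dict}
Under Assumption \ref{hyp}, let $e^{-4\Lambda}\le2u\le1$, and let $T$ be $P_u$ or $\Delta P_u$. There are random vectors $X_i\sim\cN(x_i,uI_d)$ and a random finite set $\cD\subset\R^N$ with $\ln|\cD|\le C\Lambda^2h/u$, such that every admissible neuron $g$ satisfies
\[
\E\min_{b\in\cD}\big\|(Tg(X_i))_{i\le N}-b\big\|^2\le e^{-20\Lambda}.
\]
\end{prop}

Random unbiased descriptions of this kind are in the spirit of Maurey's empirical method, and of the approximate description length of \citet{dg}.

\section{The Non-Isotropic Law of Robustness}\label{sec:law}

In this section the $a_i$ are i.i.d., and the labels $y_i$ are i.i.d.\ uniform signs independent of them. An \emph{interpolant} is a function with $f(a_i)=y_i$ for all $i$. If $\mathcal F$ contains an interpolant, then $Z=1$ for $\xi=y$. Taking $\lambda=n/8$ in Theorem \ref{thm:conc} thus gives
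\begin{equation}\label{eq:no}
C\Lambda^{10}k\bar d\le n\quad\Longrightarrow\quad\P(\mathcal F\text{ contains an interpolant})\le e^{-n/8}.
\end{equation}

\subsection{General Spectra}

The next statement combines \eqref{eq:no} and Theorem \ref{thm:relu}.

\begin{cor}[Optimal Width]\label{cor:width}
Let $a_i\sim\cN(0,\Sigma)$ and $C\ln^6n\le d_L\le n$. With probability at least $1-2/n$, the smallest width $k^*\ge1$ of an $L$-Lipschitz ReLU interpolant satisfies
\[
\frac{1}{C\Lambda^{10}}\cdot\frac n{d_L}\le k^*\le C\ln^7(n)\cdot\frac n{d_L}.
\]
\end{cor}

The lower bound holds for every distribution with second moment $\Sigma$. Among these, the Gaussian is therefore the easiest to fit, up to logarithms.

\begin{cor}[Law of Robustness of Order $r$]\label{cor:r}
For every $r\ge1$ there is $C_r>0$ with the following property. Assume that $\E[a_1a_1^\top]\preceq\Sigma$ and $k\le n/(C_r\ln^{10}n)$. With probability at least $1-e^{-n/8}$, every ReLU interpolant of width $k$ satisfies
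\[
\Lip(f)\ge\frac1{\sigma_1}\left(\frac{n}{C_r\,k\,\deff(r)\ln^{10}n}\right)^{r/2}.
\]
\end{cor}

The exponent $r/2$ cannot be increased. Indeed, take $d=n$ and $\sigma_i^2=i^{-r}$. Then $\deff(r)\le1+\ln n$ and $d_L\ge\min(n,\lfloor L^{2/r}\rfloor)$, so Theorem \ref{thm:relu} matches the bound up to logarithms.

\begin{remark}[Previous Bounds]
For $\cN(0,\Sigma)$ data and polynomially bounded weights, the theorem of \citet{bs} gives $\sigma_1\Lip(f)\gtrsim\sqrt{n/(kd)}$ up to logarithms. Its extensions to bounded data \citep{whz} and to log-concave data \citep{peter} also count all $kd$ parameters. Corollary \ref{cor:r} replaces $d$ by $\deff(1)$ when $r=1$, and raises the exponent when $r>1$. In the other direction, \citet{bln} reach $n\ln(d)/k$ on isotropic data at intermediate widths, and \citet{vss} reach $\sqrt{n/k}$ on specially chosen points in high dimension.
\end{remark}

\subsection{Power-Law Spectra}

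\begin{cor}[Transition at $\alpha=2$]\label{cor:power}
Let $a_i\sim\cN(0,\Sigma)$ with $d\ge n$ and $\sigma_i^2=i^{-\alpha}$, where $\alpha>1$. Assume that $C_\alpha\ln^{10}n\le k\le n/(C_\alpha\ln^{10}n)$. With probability at least $1-4/n$, the smallest Lipschitz constant of an interpolant of width $k$ is
\[
\tilde\Theta\Big((n/k)^{\alpha/2}\Big)\ \text{ for ReLU networks},\qquad
\tilde\Theta\Big((n/k)^{\min(\alpha/2,\,1)}\Big)\ \text{ for free activations}.
\]
Here $\tilde\Theta$ hides constants and powers of $\ln n$ that depend only on $\alpha$.
\end{cor}

The transition has a simple reading. The direction $w_j$ carries about $L^{2/\alpha}$ parameters, while a free activation $\phi_j$ carries about $L$.

\section{Conclusion}

The quantity $d_L$ determines how many labels a neuron can fit at a given Lipschitz constant. Three limitations remain. Our logarithmic factors are not optimized, and on isotropic data they are larger than the one in \citet{shmalo}. We measure the Lipschitz constant on all of $\R^d$ rather than on a ball or a sphere, which strengthens Theorems \ref{thm:relu} and \ref{thm:free} but is a real hypothesis in Theorem \ref{thm:conc}. Finally, for free activations our bounds match for power laws, but not for every spectrum.

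\appendix

\section{Standard Tools}

We use Hoeffding's inequality, the bounded differences inequality, Dudley's entropy integral, the contraction principle, the Gaussian concentration and Poincar\'e inequalities, and the usual bounds on singular values of Gaussian matrices \citep{blm,ver}.

We also use the matrix Chernoff inequality \citep[Theorem 1.1]{tropp}. Let $Y$ be a sum of independent positive semi-definite Hermitian matrices of size $M$, each of norm at most $R$, with $\mu_-I\preceq\E Y\preceq\mu_+I$. Then, for $s\ge\mu_+$,
\begin{equation}\label{eq:chernoff}
\P(\lambda_{\max}(Y)\ge s)\le M(e\mu_+/s)^{s/R},\qquad \P(\lambda_{\min}(Y)\le\mu_-/2)\le Me^{-\mu_-/(8R)}.
\end{equation}

\section{Gaussian Smoothing of Networks}

\subsection{Proof of Lemma \ref{lem:normal}}

Group parallel directions, so that $f$ is an affine function plus $\sum_l\psi_l(u_l^\top x)$, with pairwise non-parallel unit vectors $u_l$. Fix $l$ and $\eta>0$, and choose $z\perp u_l$ with $z^\top u_{l'}\ne0$ for all $l'\neq l$.

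The function $\Gamma(x)=f(x+\eta u_l)-f(x)$ is bounded by $\eta$. Average $\Gamma(su_l+\tau z)-\Gamma(s'u_l+\tau z)$ over $\tau\in[0,T]$, and let $T\to\infty$. The affine part cancels. Each $l'\ne l$ contributes the difference between the averages of a bounded function over two long intervals that differ by a fixed shift, and this tends to $0$. We are left with
\[
|\psi_l(s+\eta)-\psi_l(s)-\psi_l(s'+\eta)+\psi_l(s')|\le2\eta.
\]
Hence $\psi_l'$ takes its values in an interval of length $2$.

In the free case, subtracting a linear function makes $\psi_l$ $1$-Lipschitz. In the ReLU case, $\psi_l$ is an affine function plus terms $\alpha(t-b)_+$ with distinct breakpoints, so each $|\alpha|\le2$. In both cases $f$ is the sum of at most $k$ neurons that are $2$-Lipschitz and of an affine function, whose slope is then at most $2k+1$. Subtract the values at $0$, and take the linear part as the last neuron. \qed

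\subsection{Proof of Proposition \ref{prop:dec}}

Write $g_j(x)=\phi_j(w_j^\top x)$. The partition will depend only on the $w_j$. Replacing $f$ by $f(\sqrt t\,\cdot)/\sqrt t$, we may therefore assume $t=1$. Fix $x$, and set
\[
c_j(u)=(P_u\phi_j)''(w_j^\top x),\qquad A_q=\sum_jc_j(1)\,w_j^{\otimes2q}\quad(q\ge0).
\]
Tensors carry the Frobenius norm. Gaussian integration by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:der}
|(P_u\phi_j)^{(m+1)}|\le2K\sqrt{m!}\,u^{-m/2}\qquad(m\ge0).
\end{equation}
In particular $\|A_q\|\le2K^2$ for all $q$.

\medskip\noindent\textbf{Step 1: the partition.} Let $s=\lceil4\log_2K\rceil$, and draw independent standard Gaussian vectors $\gamma_1,\gamma_1',\dots,\gamma_s,\gamma_s'$. Put two indices in the same block when the signs of $(\gamma_m^\top w_j)(\gamma_m'^\top w_j)$ agree for all $m\le s$. If $w_j^\top w_{j'}=\rho$, this has probability $\kappa(\rho)^s$, where
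\[
\kappa(\rho)=\frac12+\frac2{\pi^2}\arcsin^2\rho=\frac12+\sum_{q\ge1}\frac{4^q}{\pi^2q^2\binom{2q}q}\rho^{2q}=:\sum_{q\ge0}\nu_q\rho^{2q}.
\]
The $\nu_q$ form a probability distribution, with $\nu_q\le Cq^{-3/2}$ for $q\ge1$. Let $\nu^{*s}$ be its $s$-fold convolution, so that $\nu_0^{*s}=2^{-s}$. If $s$ integers sum to $q\ge1$, one of them is at least $q/s$. Conditioning on the others gives $\nu_q^{*s}\le Cs^{5/2}q^{-3/2}$. Therefore
\begin{equation}\label{eq:part}
\E_\pi\sum_{I\in\pi}\Big(\sum_{j\in I}c_j(1)\Big)^2=\sum_{q\ge0}\nu_q^{*s}\|A_q\|^2\le4+Cs^{5/2}\sum_{q\ge1}q^{-3/2}\|A_q\|^2.
\end{equation}
It remains to show that the last sum is at most $C\ln K$.

\medskip\noindent\textbf{Step 2: the Lipschitz constraint.} Parseval's identity for the Hermite expansion of $\nabla f(x+\sqrt u\,\gamma)$ reads
\[
\sum_{m\ge0}\frac{u^m}{m!}\|\nabla^{m+1}P_uf(x)\|^2=\E\|\nabla f(x+\sqrt u\,\gamma)\|^2\le1.
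\]
Let $e_p(u)$ be the term with $m=2p+1$, so that $\sum_pe_p(u)\le1$. In particular $\|A_1\|^2=e_0(1)\le1$.

Let $p\ge1$. The heat equation gives $c_j^{(p)}(u)=2^{-p}(P_u\phi_j)^{(2p+2)}(w_j^\top x)$, which is $O(u^{-p-1/2})$ by \eqref{eq:der}. Integrating by parts $p$ times, we get $c_j(1)=\frac{(-1)^p}{(p-1)!}\int_1^\infty(u-1)^{p-1}c_j^{(p)}(u)\,du$. Multiply by $w_j^{\otimes(2p+2)}$ and sum over $j$:
\[
A_{p+1}=\frac{(-1)^p}{2^p(p-1)!}\int_1^\infty(u-1)^{p-1}\,\nabla^{2p+2}P_uf(x)\,du.
\]
Set $\omega_p(u)=(1-1/u)^{p-1}u^{-3/2}$. Its integral over $[1,\infty)$ is the Beta value $B(p,1/2)\le Cp^{-1/2}$. Also $(2p+1)!/(4^p(p-1)!^2)\le Cp^{5/2}$. By the Cauchy--Schwarz inequality,
\[
\|A_{p+1}\|^2\le Cp^{5/2}\Big(\int_1^\infty\omega_p\sqrt{e_p}\Big)^2\le Cp^2\int_1^\infty\omega_p\,e_p.
\]

\medskip\noindent\textbf{Step 3: summation.} Let $Q=K^8$. For $p\le Q$ and $u\ge1$ we have $\sqrt p\,(1-1/u)^{p-1}\le C\sqrt{\min(u,Q)}$. Using $\sum_pe_p\le1$,
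\[
\sum_{p=1}^Qp^{-3/2}\|A_{p+1}\|^2\le C\int_1^\infty u^{-3/2}\sqrt{\min(u,Q)}\,du\le C\ln K.
\]
The terms $p>Q$ contribute at most $CK^4Q^{-1/2}=C$. Insert these bounds in \eqref{eq:part}. \qed

\subsection{Proof of Lemma \ref{lem:noise}}

Let $G$ be a $d\times D$ standard Gaussian matrix and $\zeta$ an independent $\cN(0,1)$ variable. Write $x_i=v_i+\tau_ie_i$, with $v_i\in V$, $\|e_i\|=1$ and $0\le\tau_i\le\sqrt h$. Say that $i$ \emph{succeeds} if $|\tau_i/\sqrt u+\zeta|\le\|G^\top e_i\|$. Failure requires $|\zeta|>\sqrt D/4$ or $\|G^\top e_i\|<\sqrt D/2$, so it has probability at most $3e^{-D/32}$.

Choose a unit vector $\theta_i\in\R^D$, as a measurable function of $(G^\top e_i,\zeta)$, such that $e_i^\top G\theta_i=\tau_i/\sqrt u+\zeta$ whenever $i$ succeeds. Set
\[
X_i=x_i+\sqrt u\,\big(\zeta e_i+(I-e_ie_i^\top)G\theta_i\big).
\]
The matrix $(I-e_ie_i^\top)G$ is independent of $(G^\top e_i,\zeta)$, so $X_i\sim\cN(x_i,uI_d)$. If $i$ succeeds, then $X_i=v_i+\sqrt u\,G\theta_i$, which lies in $V+{\rm range}(G)$. \qed

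\subsection{Proof of Proposition \ref{prop:dict}}

Let $A$ be a large constant, fixed at the end. Apply Lemma \ref{lem:noise} with $D=\lceil C_Ah/u\rceil$. Since $h\ge\Lambda$, there is an event $\Omega$ of probability at least $1-e^{-A\Lambda}$ on which the $X_i$ have norm at most $B:=e^{6\Lambda}$ and span a subspace $U$ of dimension at most $2D$. Outside $\Omega$, take $\cD=\{0\}$.

For an admissible neuron we have $Tg(x)=\psi(w^\top x)$, where $\psi$ is $P_u\phi$ or $(P_u\phi)''$. By \eqref{eq:der}, $\psi$ is $e^{C\Lambda}$-Lipschitz, and $|\psi(0)|\le e^{C\Lambda}$. On $\Omega$, we discretize $w$ and $\psi$ in turn, each with an error of at most $e^{-20\Lambda}$ in every coordinate.

\emph{The direction.} Only the projection of $w$ on $U$ matters. We replace it by a point of an $e^{-C\Lambda}$-net of the unit ball of $U$. This net has log-size at most $CD\Lambda$.

\emph{ReLU activations.} Moving a breakpoint $b\notin[-2B,2B]$ to the nearest endpoint does not change $\phi$ on that interval. On $[-B,B]$ it changes $\psi$ only by a Gaussian tail, of size at most $e^{C\Lambda-B^2/2}$. The remaining parameters $(\alpha,b)$ are bounded by $e^{C\Lambda}$, and $\psi|_{[-B,B]}$ depends on them in an $e^{C\Lambda}$-Lipschitz way. This gives a net of log-size $C\Lambda$.

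\emph{Free activations.} For the fixed neuron $g$, all $|w^\top X_i|$ are at most $C_Ah$, outside an event of probability $e^{-A\Lambda}$. Cut $[-C_Ah-1,C_Ah+1]$ into intervals of length $\sqrt u$. On each of them, \eqref{eq:der} shows that $\psi$ is approximated to the required accuracy by its Taylor polynomial of degree $C_A\Lambda$. In the variable rescaled by $\sqrt u$, the coefficients are at most $e^{C_A\Lambda}$. Rounding them gives a net of log-size $C_A\Lambda^2h/\sqrt u$.

Let $\cD$ consist of $0$ and of all vectors $(\tilde\psi(\tilde w^\top X_i))_i$, with $\tilde w,\tilde\psi$ in these nets and $\tilde\psi$ extended by zero. Then $\ln|\cD|\le C_A\Lambda^2h/u$. Outside the two exceptional events, the squared error is at most $4Ne^{-40\Lambda}$. On these events we use $0\in\cD$. By the Cauchy--Schwarz inequality they contribute at most $e^{-A\Lambda/2+C\Lambda}$, where $C$ does not depend on $A$. Choose $A$ large enough. \qed

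\section{Proof of Theorem \ref{thm:conc}}

For $\cA\subset\R^N$, write $\Rad(\cA)=\E_\xi\sup_{b\in\cA}\xi^\top b$.

\subsection{Points of Comparable Size}

\begin{prop}\label{prop:bucket}
Under Assumption \ref{hyp}, with $\mathcal F=\Frelu_{k,1}$ or $\Ffree_{k,1}$,
\[
\Rad\big(\{(\clip f(x_i))_{i\le N}:f\in\mathcal F\}\big)\le C\Lambda^4\sqrt{KhN}.
\]
\end{prop}

\begin{proof}
We may restrict to $|f(0)|\le e^{6\Lambda}$, since otherwise the clipped values are those of the constant function $1$ or $-1$. Define
\[
\cA=\{(P_1f(x_i))_i\},\qquad \cB=\{(f(x_i)-P_1f(x_i))_i\}.
\]

\noindent\textbf{Step 1: fine scales.} Let $t_0=e^{-4\Lambda}$ and $t\in[t_0,1]$. Apply Proposition \ref{prop:dict} with $u=t/2$ and $T=\Delta P_u$, independently of $\xi$. We write $\E_X$ for the expectation over the $X_i$ and $\cD$. Let $\cD_m$ be the set of nonzero sums of $m$ elements of $\cD$, and put
\[
M=\max_{m\le K}\ \max_{b\in\cD_m}\frac{(\xi^\top b)_+}{\sqrt m\,\|b\|},
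\]
with $M=0$ if these sets are empty. Hoeffding's inequality gives $\P_\xi(M>s)\le\sum_{m\ge1}(|\cD|e^{-s^2/2})^m$. Hence $\E_\xi M^2\le C\Lambda^2h/t$.

Fix $f$ in normal form. Let $b_j=(\Delta P_ug_j(X_i))_i$, and let $\tilde b_j$ be a nearest point of $\cD$. For every partition $\pi$, the definition of $M$ and the Cauchy--Schwarz inequality give
\[
\xi^\top\sum_j\tilde b_j\le M\sum_{I\in\pi}\sqrt{|I|}\,\Big\|\sum_{j\in I}\tilde b_j\Big\|
\le M\sqrt K\bigg[\Big(\sum_{I\in\pi}\Big\|\sum_{j\in I}b_j\Big\|^2\Big)^{1/2}+\sum_j\|b_j-\tilde b_j\|\bigg].
\]
Average over the partition of Proposition \ref{prop:dec}. That proposition holds at every point, in particular at each $X_i$. So the first term in brackets has mean at most $C\Lambda^{7/4}\sqrt{N/t}$. Now apply $\E_X$, using $\E_X\Delta P_uf(X_i)=\Delta P_tf(x_i)$ and $\E_X\|b_j-\tilde b_j\|^2\le e^{-20\Lambda}$:
\[
\sum_i\xi_i\,\Delta P_tf(x_i)\le C\Lambda^{7/4}\sqrt{KN/t}\;(\E_XM^2)^{1/2}+1.
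\]
The right side does not depend on $f$, and its mean over $\xi$ is at most $C\Lambda^{11/4}\sqrt{KhN}/t$. Next,
\[
f-P_1f=(f-P_{t_0}f)-\frac12\int_{t_0}^1\Delta P_tf\,dt,\qquad |f-P_{t_0}f|\le\sqrt{t_0d}\le\frac1n.
\]
Since $\mathcal F=-\mathcal F$, integrating over $t$ gives $\Rad(\cB)\le C\Lambda^4\sqrt{KhN}$.

\medskip\noindent\textbf{Step 2: the coarse scale.} Let $\eps\in[1/n,1]$, and let $\mathcal S\subset\cA$ be $\eps\sqrt N$-separated. We claim that
\begin{equation}\label{eq:pack}
\ln|\mathcal S|\le C\Lambda^2Kh/\eps^2.
\end{equation}
Take $J=\lceil200/\eps^2\rceil$ independent copies of the construction of Proposition \ref{prop:dict}, with $u=1/2$ and $T=P_{1/2}$. Fix $f$. The variable $P_{1/2}f(X_i)$ has mean $P_1f(x_i)$, and variance at most $1/2$ by the Poincar\'e inequality. The average of the $J$ copies of $(P_{1/2}f(X_i))_i$ is thus at root-mean-square distance at most $\eps\sqrt N/20$ from $(P_1f(x_i))_i$.

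In each copy, replace every neuron by its nearest dictionary element. Also round $f(0)$ to a multiple of $e^{-10\Lambda}$. The root-mean-square distance remains at most $\eps\sqrt N/10$. The resulting vector lies in a random set that does not depend on $f$ and has log-size at most $CJK\Lambda^2h$. By Markov's inequality, each point of $\mathcal S$ is at distance less than $\eps\sqrt N/2$ from this set with probability at least $1/2$. For some realization, half of the points of $\mathcal S$ are so approximated, necessarily by distinct vectors. This proves \eqref{eq:pack}.

Let $\cA_0$ be a maximal $\sqrt N$-separated subset of $\cA$. Let $\cA'$ be the set of differences between a point of $\cA$ and a nearest point of $\cA_0$. Then $\cA'$ has radius at most $\sqrt N$, and its log-covering number at scale $\eps\sqrt N$ is at most twice the right side of \eqref{eq:pack}. Dudley's integral, truncated at $\eps=1/n$, gives $\Rad(\cA')\le C\Lambda^2\sqrt{KhN}$.

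\medskip\noindent\textbf{Step 3: clipping.} Each vector $(f(x_i))_i$ lies in $\cA_0+\cA'+\cB$. For $b^0\in\cA_0$, let
\[
Y(b^0)=\sup_{b\in\cA'+\cB}\sum_i\xi_i\,\clip(b_i^0+b_i).
\]
By contraction, $\E Y(b^0)\le\Rad(\cA')+\Rad(\cB)$. By bounded differences, $Y(b^0)-\E Y(b^0)$ is subgaussian with variance proxy $N$. Therefore
\[
\E\max_{b^0\in\cA_0}Y(b^0)\le\Rad(\cA')+\Rad(\cB)+\sqrt{2N\ln|\cA_0|}\le C\Lambda^4\sqrt{KhN}.\qedhere
\]
\end{proof}

\subsection{General Data}

Multiply the data by $L$, so that $L=1$. Since $Z\le1$, we may assume that $n$ is large and that $k\bar d\le n$. Let $V$ be spanned by the eigenvectors of $\Sigma$ with $\sigma_i>1$. Put
\[
h_i=\Lambda+\dim V+{\rm dist}(a_i,V)^2,
\]
and add $\|a_i\|$ to $h_i$ in the free case. Then $\E\sum_ih_i\le n\Lambda\bar d$.

First discard the points with $h_i>n$ or $\|a_i\|>e^{5\Lambda}$. We have $\Tr\,\Sigma\le d_L\max(1,\sigma_1^2)\le e^{3\Lambda}$. By Markov's inequality, the expected number of discarded points is at most $\Lambda\bar d+1\le2\Lambda\sqrt{\bar dn}$. Each of them contributes at most $1$ to $nZ$.

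Split the other points into at most $C\Lambda$ groups $\{i:h/2<h_i\le h\}$, for $h=n,n/2,n/4,\dots$, and let $N_h$ be their sizes. For each nonempty group, restrict the networks to the span of its points and project $V$ onto that span. The restrictions are networks of the same type, and Assumption \ref{hyp} holds. Conditionally on the data, Proposition \ref{prop:bucket} bounds the expected contribution of these groups to $nZ$ by
\[
C\Lambda^4\sum_h\sqrt{KhN_h}\le C\Lambda^{9/2}\Big(K\sum_ih_i\Big)^{1/2}.
\]
Taking expectations gives $\E Z\le C\Lambda^5\sqrt{k\bar d/n}$. Finally, changing one pair $(a_i,\xi_i)$ changes $Z$ by at most $2/n$, which gives the tail bound. \qed

\section{Proof of Theorem \ref{thm:relu}}

Write $\ell=\ln n$. The hypotheses allow us to assume that $n$ is large. We use auxiliary randomness, which is harmless: the existence of an interpolant is an event about the data alone.

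\subsection{Fitting Signs With a Gaussian Network}

\begin{lem}\label{lem:round}
Let $\ell^2\le p\le n$ and $C\ell^4n/p\le m\le n$. Fix $\eps\in\{\pm1\}^n$, and let $u_i,v_i$ $(i\le n)$ be independent $\cN(0,I_p)$ vectors. With probability at least $1-n^{-3}$, there is a ReLU network $g$ of width $2m$ on $\R^{2p}$ such that
\[
\eps_i\,g(u_i,v_i)\in[1/2,3/2]\ \text{ for all }i,\qquad \Lip(g)\le C\ell^2\sqrt{n/(mp)}.
\]
\end{lem}

\begin{proof}
Each event called \emph{likely} below has probability at least $1-n^{-5}$, and we use $O(n)$ of them. It is likely that all $\|u_i\|^2$ and $\|v_i\|^2$ are $(1+o(1))p$, uniformly, and that $\|u_i\pm u_{i'}\|^2\ge p$ for $i\ne i'$.

\medskip\noindent\textbf{Step 1: the coupling.} Let $\omega=\sqrt{2\ell}$ and $\rho=\sqrt{n\ell}$. For $j\le m$, draw independent $w_j\sim\cN(0,I_p)$ and uniform signs $s_j$. Set
\[
t_{ji}=w_j^\top u_i/\sqrt p,\qquad \Phi_{ji}=s_j\eps_i\sin(\omega t_{ji}).
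\]
Given the $u_i$, the rows of $\Phi$ are independent and have squared norm at most $n$. Moreover
\[
\E[\sin(\omega t_{ji})\sin(\omega t_{ji'})]=\tfrac12\big(e^{-\ell\|u_i-u_{i'}\|^2/p}-e^{-\ell\|u_i+u_{i'}\|^2/p}\big),
\]
which is at most $1/n$ in absolute value for $i\ne i'$. The second moment matrix of a row thus has norm at most $2$. By \eqref{eq:chernoff} with $R=n$ and $\mu_+=2n$, it is likely that $\|\Phi\|_\op\le\rho$. Set $Q=\Phi/\rho$ in that case, and $Q=0$ otherwise.

Let $\mathbf V$ be the $n\times p$ matrix with rows $v_i^\top$, and let $G$ be an independent $m\times p$ standard Gaussian matrix. Define
\[
W'=Q\mathbf V+(I-QQ^\top)^{1/2}G,\qquad g_0(u,v)=\frac1{\sqrt p}\sum_{j=1}^ms_j\,\big|w_j^\top u+\omega^{-1}w_j'^\top v\big|,
\]
where the $w_j'$ are the rows of $W'$. This is a ReLU network of width $2m$. Given the $u_i,w_j,s_j$, the columns of $W'$ are independent $\cN(0,I_m)$ vectors. Hence $W'$ is a standard Gaussian matrix, independent of the $w_j$ and $s_j$.

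\medskip\noindent\textbf{Step 2: the Lipschitz constant.} Let $\tilde W$ have rows $\tilde w_j=(w_j,w_j'/\omega)$. It is likely that $\|\tilde W\|_\op\le C(\sqrt m+\sqrt p)$. The gradient of $g_0$ takes the values $p^{-1/2}\sum_js_j\chi_j\tilde w_j$, where $\chi$ ranges over at most $(m+1)^{2p}$ sign patterns determined by $\tilde W$.

If $m\le p$, these vectors have norm at most $\sqrt{m/p}\,\|\tilde W\|_\op\le C\sqrt m$. If $m>p$, apply Hoeffding's inequality in the $s_j$, with a union bound over the patterns and over a $1/2$-net of the unit sphere of $\R^{2p}$. This bounds their norms by $C\|\tilde W\|_\op\sqrt\ell$. In both cases it is likely that $\Lip(g_0)\le C\sqrt{m\ell}$.

\medskip\noindent\textbf{Step 3: the values.} Fix $i$, and condition on all the $u_{i'},w_j,s_j$ and on $v_i$. Let $q$ be the $i$-th column of $Q$. Then
\[
W'v_i=\|v_i\|^2q+\|v_i\|\,\zeta,\qquad \zeta\sim\cN(0,I_m-qq^\top).
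\]
The value $g_0(u_i,v_i)$ is a $\sqrt m$-Lipschitz function of $\zeta$, so it is likely within $C\sqrt{m\ell}$ of its conditional mean. Each $\zeta_j$ has variance in $[1-\rho^{-2},1]$. Replacing these variances by $1$ changes the mean by at most $m/\rho^2\le1$. Hence
\begin{equation}\label{eq:value}
g_0(u_i,v_i)=\sum_{j=1}^ms_jF\big(t_{ji}+s_j\eps_i\delta\sin(\omega t_{ji})\big)+O(\sqrt{m\ell}),
\end{equation}
where, for $\gamma\sim\cN(0,1)$,
\[
F(t)=\E|t+\tau\gamma|,\qquad \tau=\frac{\|v_i\|}{\omega\sqrt p}\sim\frac1\omega,\qquad \delta=\frac{\|v_i\|^2}{\omega\rho\sqrt p}\sim\frac{\sqrt p}{\omega\rho}.
\]
Given $u_i$ and $v_i$ alone, the terms of the sum in \eqref{eq:value} are i.i.d.\ and $O(1)$-subgaussian. Since $|F'''|\le\tau^{-2}$, their mean is
\[
\eps_i\,\delta\,\Big(\E\big[\sign(t+\tau\gamma)\sin(\omega t)\big]+O(\delta^2/\tau^2)\Big),\qquad t\sim\cN(0,\nu^2),\quad\nu^2=\|u_i\|^2/p.
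\]
Here $\delta^2/\tau^2\le2/\ell=o(1/\omega)$. Put $b^2=\nu^2+\tau^2$. Conditioning $t$ on $t+\tau\gamma$ shows that the expectation equals
\[
e^{-\omega^2\nu^2\tau^2/(2b^2)}\;\E\sin\big(\omega\nu^2|\gamma|/b\big).
\]
One integration by parts gives $\E\sin(\theta|\gamma|)\sim\sqrt{2/\pi}/\theta$ as $\theta\to\infty$. It is therefore likely that
\[
g_0(u_i,v_i)=(1+o(1))\,\eps_i\,m\mu+O(\sqrt{m\ell}),\qquad \mu:=\sqrt{\frac2{\pi e}}\,\frac{\sqrt p}{\omega^2\rho}\asymp\ell^{-3/2}\sqrt{\frac pn}.
\]
The lower bound on $m$ makes the error term at most $m\mu/4$. Take $g=g_0/(m\mu)$.
\end{proof}

\subsection{Exact Interpolation}

Rescale so that $L=1$, work in an eigenbasis of $\Sigma$, and put $d_*=\min(d_L,n)$.

\medskip\noindent\textbf{Step 1: choosing the coordinates.} We find $D\le n$, $\beta\ge1$, i.i.d.\ vectors $z_i\sim\cN(0,I_D)$ and a linear map $A$ such that, outside an event of probability $e^{-cn}$,
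\[
Aa_i=z_i\ \text{ for all } i,\qquad \|A\|_\op^2\le\beta,\qquad D/\beta\ge c\,d_*/\ell.
\]
Let $H=\sum_{i\le n}\min(1,\sigma_i^2)$, with $\sigma_i=0$ for $i>d$, and let $c_0$ be a small constant.

If $H\ge c_0d_*$, some $D\le n$ satisfies $D\min(1,\sigma_D^2)\ge H/(1+\ell)$. Let $A$ whiten the first $D$ coordinates, and take $\beta=1/\min(1,\sigma_D^2)$.

If $H<c_0d_*$, then $\sigma_n<1$, $n\sigma_n^2\le c_0d_L$ and $\sum_{i>n}\sigma_i^2\ge d_L/2$. Let $X$ be the matrix whose columns are the $a_i$, with their first $n$ coordinates set to zero. For a unit vector $\theta$, the norm $\|X\theta\|$ concentrates around $(\sum_{i>n}\sigma_i^2)^{1/2}$ at scale $\sigma_n$. For $c_0$ small, a net argument shows that the least singular value of $X$ is at least $\sqrt{d_L}/2$. Let $\mathbf Z$ be an independent $n\times n$ standard Gaussian matrix with columns $z_i$, so that $\|\mathbf Z\|_\op\le3\sqrt n$. Take $A=\mathbf Z(X^\top X)^{-1}X^\top$, $D=n$ and $\beta=36n/d_*$.

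\medskip\noindent\textbf{Step 2: reducing the residuals.} Let $J=\lceil11\ell\rceil$, $p=\lfloor D/(2J+1)\rfloor$ and $m=\lceil C_1\ell^4n\beta/p\rceil$, for a large constant $C_1$. The hypotheses give $p\ge\ell^2$ and $m\le C\ell^6n/d_*\le n$. We perform $J$ rounds, each on $2p$ fresh coordinates of the $z_i$.

Initially the residuals are $r_i=y_i$. Suppose that $|r_i|\le\theta$ for all $i$ at the start of a round. The residuals are independent of the fresh coordinates, so Lemma \ref{lem:round} applies with $\eps_i=\sign(r_i)$, where $\sign(0)=1$. Subtracting $\theta g/2$ leaves residuals bounded by $3\theta/4$.

After $J$ rounds, the residuals are bounded by $\theta=n^{-3}$. The sum of the networks used has width $2mJ$ and Lipschitz constant at most $C\ell^2\sqrt{n/(mp)}$. This is at most $1/(2\sqrt\beta)$ for $C_1$ large.

\medskip\noindent\textbf{Step 3: removing the residuals.} We finish with a construction in the manner of \citet{bln}. Let $u_i\in\R^p$ be a last block of fresh coordinates. Split the indices into at most $Cn\ell/p$ groups $I$, each of size at most $p/(720\ell)$. Let $b_I,b_I'$ be the vectors of least norm such that
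\[
b_I^\top u_i=2,\qquad b_I'^\top u_i=2+r_i/\theta\qquad(i\in I).
\]
With probability $1-e^{-cp}$, the matrix $(u_i)_{i\in I}$ has least singular value at least $\sqrt p/2$. Both vectors then have squared norm at most $36|I|/p\le1/(20\ell)$. For $i\notin I$ they are independent of $u_i$, so each of $b_I^\top u_i$ and $b_I'^\top u_i$ exceeds $1$ with probability at most $n^{-10}$. Outside these events, the network
\[
u\mapsto\theta\sum_I\big[(b_I'^\top u-1)_+-(b_I^\top u-1)_+\big]
\]
takes the value $r_i$ at $u_i$ for every $i$. Its width is at most $m$. Its Lipschitz constant is at most $2n\theta\le1/(2\sqrt\beta)$, since $\beta\le n$.

Add all these networks and compose with $A$. The result is a $1$-Lipschitz interpolant of width at most $(2J+1)m\le C\ell^7n/d_*$. The total probability of failure is less than $1/n$. \qed

\section{Proof of Theorem \ref{thm:free}}

Again $\ell=\ln n$ and $n$ is large. Whiten the first $q$ coordinates in an eigenbasis of $\Sigma$. This map has norm $1/\sigma_q$, and gives i.i.d.\ vectors $z_1,\dots,z_n\sim\cN(0,I_q)$. Let $C_2$ be a large constant, assume $k\ge C_2\ell^2$, and put $N=\lceil C_2n\ell/k\rceil\le n$. For $w\in\{\pm1\}^q$, let $B_w$ be the $n\times N$ matrix with entries $e^{\mathrm i\nu w^\top z_i}$, for $i\le n$ and $1\le\nu\le N$.

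\medskip\noindent\textbf{Step 1: one direction.} For $w$ uniform, the diagonal entries of $\E_w[B_wB_w^*]$ equal $N$. The other entries are $\sum_\nu\prod_{l\le q}\cos(\nu(z_{il}-z_{i'l}))$. Over the data, each cosine has mean square at most $(1+e^{-4})/2\le(3/4)^2$. The absolute values of the off-diagonal entries thus have expected sum at most $n^2N(3/4)^q\le Nn^{-3}$. With probability $1-2n^{-3}$, it follows that
\[
\E_w[B_wB_w^*]\succeq(N/2)I_n.
\]
For fixed $w$, the rows of $B_w$ are independent and have squared norm $N$. Their second moment matrix $(e^{-q(\nu-\nu')^2/2})_{\nu,\nu'}$ has norm at most $2$. Apply \eqref{eq:chernoff}, with a union bound over the $2^q\le2n^{14}$ values of $w$. With probability $1-2n^{-5}$, all $w$ satisfy $\|B_w\|_\op^2\le R:=2e^2n+20N\ell$.

\medskip\noindent\textbf{Step 2: $k$ directions.} Fix data with these two properties, draw $w_1,\dots,w_k$ independently and uniformly, and let $B=[B_{w_1}\cdots B_{w_k}]$. We have $kN/R\ge cC_2\ell$. For $C_2$ large, \eqref{eq:chernoff} shows that some choice of the $w_j$, independent of the labels, satisfies $BB^*\succeq(kN/4)I_n$. Define
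\[
\theta=B^*(BB^*)^{-1}y,\qquad f(z)={\rm Re}\sum_{j=1}^k\sum_{\nu=1}^N\theta_{j\nu}\,e^{\mathrm i\nu w_j^\top z}.
\]
This is a network of width $k$ whose activations are trigonometric polynomials, and $f(z_i)=y_i$ for all $i$.

\medskip\noindent\textbf{Step 3: the Lipschitz constant.} Fix $z$ and a unit vector $v$. Then $v^\top\nabla f(z)$ is a linear form in $y$, of norm at most
\[
\frac{2}{\sqrt{kN}}\cdot\sqrt{kN}\cdot N\sqrt q=2N\sqrt q.
\]
The function $f$ is $2\pi$-periodic in each coordinate, and its first two derivatives are bounded by $n^C$ for every $y$. It is therefore enough to control $v^\top\nabla f(z)$ on a net of $e^{Cq\ell}$ pairs $(z,v)$. By Hoeffding's inequality, with probability $1-n^{-2}$,
\[
\Lip(f)\le CN\sqrt q\,\sqrt{q\ell}\le C\ell^{5/2}\,n/k.
\]
Compose with the whitening map. \qed

\section{Proofs of Corollaries \ref{cor:r} and \ref{cor:power}}

For Corollary \ref{cor:r}, let $L$ be the claimed lower bound. Then $L\sigma_1\le n^{r/2}$, so $\Lambda\le Cr\ln n$. By \eqref{eq:deff}, $k(1+d_L)\le2n/(C_r\ln^{10}n)$. For $C_r$ large, \eqref{eq:no} applies.

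For Corollary \ref{cor:power}, we have $\Tr\,\Sigma\le C_\alpha$ and
\[
\min\big(n,\lfloor L^{2/\alpha}\rfloor\big)\le d_L\le C_\alpha L^{2/\alpha}.
\]
All the values of $L$ involved are at most $n^{\alpha/2}$, so $\Lambda\le C_\alpha\ln n$. The lower bounds follow from \eqref{eq:no}, with $\bar d\le1+C_\alpha L^{2/\alpha}$ in the ReLU case and $\bar d\le1+C_\alpha(L^{2/\alpha}+L)$ in the free case.

For the upper bounds, Theorem \ref{thm:relu} with $L^{2/\alpha}=\lceil C\ln^7(n)\,n/k\rceil$ gives the exponent $\alpha/2$ in both classes. Theorem \ref{thm:free}, where $\sigma_q=q^{-\alpha/2}$, gives the exponent $1$ in the free class. \qed

\end{document}
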